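# A Logarithmic Convergence Radius for the Kou–Li–Wang Method on Self-Concordant Systems with Small Error Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** The third order method of Kou, Li and Wang begins with a Newton step in the wrong direction. We ask how much this step can enlarge the region of convergence. Let $F$ be the gradient of a self-concordant function of $m$ variables, and suppose that the asymptotic error constant of the method is at most $2\kappa$ for every right-hand side. For small $\kappa$, the method converges whenever the Hessian distance to the solution is at most $2^{-1/2}\log(1/\kappa)-C$, where $C$ is an absolute constant. For $m\ge2$ this radius is sharp up to the value of $C$. On the same class, the radii of Newton's method and of the usual two-step method are at most $\log 2$. We also give a semilocal criterion, and a linearly convergent variant that factorizes one matrix in total and admits small nondifferentiable perturbations.

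**Keywords:** Newton-type methods; third order; semilocal convergence; self-concordance; Schwarzian derivative

## 1. Introduction

To solve $F(x)=0$ with order three and without second derivatives, one can use the method of Kou, Li and Wang [2],

$$y_n=x_n+F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n), \tag{1}$$

or, at the same cost, the usual two-step method [5],

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n). \tag{2}$$

Amat, Busquier, Bermúdez and Magreñán [1] report that (1) seems to have smaller regions of non-convergence than (2). In their proof, however, the plus sign is an obstacle. Their criterion implies $\|F'(x_0)^{-1}F'(x^*)-I\|<1/3$ at the solution $x^*$. As far as we know, the other convergence criteria for (1), such as [3,4], also require the derivative to vary little.

A small computation suggests that much more is possible. Take $F(X)=A-X^{-1}$ on positive definite matrices, with $A$ positive definite. Since $F'(X)^{-1}W=XWX$, method (1) gives

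$$Y_0=X_0AX_0,\qquad X_1=X_0Y_0^{-1}X_0=A^{-1}$$

from every $X_0$. Thus the error constant of (1) can vanish on a strongly nonlinear problem. This leads to our question: *if the asymptotic error constant of (1) is small, from how far away does the method converge?*

We answer it for gradients of self-concordant functions. When the error constant is at most $2\kappa$, with $\kappa$ small, the worst-case radius in the Hessian metric is

$$\frac1{\sqrt2}\log\frac1\kappa+O(1),$$

uniformly in the dimension $m\ge2$. Within this radius, the condition number of $F'(x_0)^{-1}F'(x^*)$ can be of order $\kappa^{-2}$. Moreover, for distances between $5$ and the radius given by Theorem 1, no formula based on derivatives of any order at $x_0$ improves the worst-case error of the first step by more than an absolute factor.

The closest earlier work concerns the case $\kappa=0$. In one variable, the error constant is a multiple of the Schwarzian derivative, whose role in Halley's method is classical; see [6], and [7] for a matrix version. Hildebrand [8] showed that Hessian potentials with parallel third derivative, which is our condition $\kappa=0$, correspond to metrised Jordan algebras. Related integrability conditions appear in [9]. Inversion is the geodesic symmetry of a symmetric cone [10], and these cones are the setting of the long-step methods of [11]. The use of the Hessian distance to measure the progress of Newton-type methods comes from [12]. Our main tool is a dimension-free estimate of how far the geodesic symmetry survives when $\kappa>0$.

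Section 2 contains the convergence theorem, Section 3 the variant, Section 4 the lower bounds and Section 5 an example.

## 2. Semilocal Convergence Using the Error Constant

The letters $c,C,C_0,\dots$ and the constants in $O(\cdot)$ denote positive absolute constants, which we do not compute. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the associated operator norms.

Let $\Omega\subset\mathbb R^m$ be open and convex. Let $f\in C^4(\Omega)$ have a positive definite Hessian and tend to $+\infty$ at every boundary point, and put $F=\nabla f$. Set $\langle h,k\rangle_x=h^Tf''(x)k$, with norm $\|\cdot\|_x$ and Riemannian distance $d$. Define symmetric multilinear operators by

$$B_x(h,k)=\tfrac12F'(x)^{-1}F''(x)(h,k),$$

$$S_x(h,h,h)=\tfrac16F'(x)^{-1}F'''(x)(h,h,h)-B_x(h,B_x(h,h)).$$

We write $f\in\mathcal F_m(\kappa)$ if, for all $x\in\Omega$ and $h\in\mathbb R^m$,

$$\|B_x(h,h)\|_x\le\|h\|_x^2,\qquad \|S_x(h,h,h)\|_x\le\kappa\|h\|_x^3. \tag{3}$$

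The forms $\langle B_x(h,k),l\rangle_x$ and $\langle S_x(h,k,l),p\rangle_x$ are symmetric in all their arguments. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal [14]. Hence (3) bounds the full multilinear norms, and its first inequality is the usual self-concordance condition $|f'''(x)(h,h,h)|\le2\|h\|_x^3$.

We use the following standard fact [13, Theorem 2.1.1]. If $r=\|z-x\|_x<1$, then

$$z\in\Omega,\qquad (1-r)^2f''(x)\preceq f''(z)\preceq(1-r)^{-2}f''(x). \tag{4}$$

In particular, $d(x,z)\le2r$ for $r\le1/2$, and closed $d$-balls of radius $1/4$ are compact. The metric is therefore complete, so minimizing geodesics exist and extend for all time.

The effect of the plus sign is described by the map

$$s(z)=x_0-F'(x_0)^{-1}\bigl(F(z)-F(x_0)\bigr)=y_0-F'(x_0)^{-1}F(z).$$

Indeed,

$$F(z)=0\iff s(z)=y_0,\qquad\text{and}\qquad x_1=s(y_0). \tag{5}$$

Thus $x_1=s(s(x^*))$, and the error measures the failure of $s$ to be an involution. Composing the Taylor expansion of $s$ with itself gives

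$$x_1-x^*=2S_{x^*}(h,h,h)+o(|h|^3),\qquad h=x^*-x_0.$$

The second inequality in (3) therefore says exactly that the asymptotic error constant, in the local norm, is at most $2\kappa$ for every solvable equation $F(x)=b$.

**Theorem 1.** *There are absolute constants $c,C$ with the following property. Let $\kappa\ge0$, $f\in\mathcal F_m(\kappa)$, $x_0\in\Omega$ and $R\ge0$, with $\kappa e^{\sqrt2R}\le c$. Assume one of these conditions:*

*(a) $y_0\in\Omega$ and $d(x_0,y_0)\le R$;*

*(b) $F$ has a zero at distance at most $R$ from $x_0$.*

*Then $F$ has a unique zero $x^*$, and $d(x_0,x^*)\le R+1$. Method (1) is well defined in $\Omega$, and the errors $d_n=d(x_n,x^*)$ satisfy*

$$d_{n+1}\le C\kappa e^{\sqrt2d_n}\min(1,d_n^3)\le\tfrac12\min(1,d_n^3). \tag{6}$$

*In particular, $x_1=x^*$ when $\kappa=0$.*

**Proof.** The method and the hypotheses are invariant under affine changes of the variable of $f$. We may therefore take $x_0=0$ and $F'(0)=I$. Write $hk=B_0(h,k)$ and $L_hk=hk$. This product is commutative, each $L_h$ is symmetric, and $|hk|\le|h||k|$.

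We first prove three bounds, assuming only that

$$\varepsilon:=\kappa e^{\sqrt2R}\le1 .$$

**• A bound for the commutators.** We claim that, for unit vectors $h,k,p$ and $D=L_hL_k-L_kL_h$,

$$|D(p^2)-2p(Dp)|\le C\sqrt\kappa. \tag{7}$$

Since the classes $\mathcal F_m(\kappa)$ are nested, it suffices to treat $\kappa>0$. For a symmetric bilinear operator $A$, put

$$\Theta_h(A)(p,q)=A(p,A(q,h))+A(q,A(p,h))-A(h,A(p,q)).$$

Differentiating the definition of $B_z$ gives

$$\partial_hB_z=\Theta_h(B_z)+3S_z(h,\cdot,\cdot). \tag{8}$$

By (4), $\|B_z\|\le8$ and $\|S_z\|\le16\kappa$ for $|z|\le1/2$. Put $\delta=\sqrt\kappa/4$ and let $|z|\le2\delta$. Integrating (8) along $[0,z]$ gives first $B_z=B_0+O(\delta)$, and then $B_z=B_0+\Theta_z(B_0)+O(\kappa)$. Substituting in (8), we obtain

$$\partial_hB_z=\Theta_h(B_0)+T_{h,z}+O(\kappa),\qquad T_{h,z}:=\Theta_h'(B_0)\,\Theta_z(B_0).$$

Here $T_{h,z}$ is linear in both $h$ and $z$.

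The integral of $dB$ around the parallelogram with vertices $0,\delta h,\delta h+\delta k,\delta k$ vanishes. Hence $\delta^2(T_{h,k}-T_{k,h})=O(\kappa\delta)$, that is,

$$T_{h,k}-T_{k,h}=O(\sqrt\kappa).$$

Expanding the definition,

$$\begin{aligned}T_{h,k}(p,p)={}&2(ph)(pk)+2p(p(hk))-p^2(hk)-2k(p(ph))-2h(p(pk))\\&+2p(h(kp))+k(hp^2).\end{aligned}$$

The first line is symmetric in $h,k$. Therefore $(T_{h,k}-T_{k,h})(p,p)=2p(Dp)-D(p^2)$, which proves (7).

**• A bound for the spectrum of $L_v$.** Let $|v|=1$, and let $\lambda$ and $\mu$ be the largest and smallest eigenvalues of $L_v$. Self-concordance gives $\lambda-\mu\le2$. We claim that in fact

$$\lambda-\mu\le\sqrt2+C\sqrt\kappa. \tag{9}$$

We may assume that $\lambda-\mu\ge1$. Take unit vectors $a,b$ with $va=\lambda a$ and $vb=\mu b$. The operator $D=L_vL_a-L_aL_v$ is skew-symmetric, and

$$Da=(L_v-\lambda)a^2,\qquad Db=(L_v-\mu)(ab).$$

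Apply (7) with $p=b$ and take the inner product with $a$. This gives

$$\langle b^2,(L_v-\lambda)a^2\rangle+2\langle ab,(L_v-\mu)(ab)\rangle=O(\sqrt\kappa).$$

Exchanging the roles of $a$ and $b$ gives

$$\langle a^2,(L_v-\mu)b^2\rangle+2\langle ab,(L_v-\lambda)(ab)\rangle=O(\sqrt\kappa).$$

Subtracting, we find

$$(\lambda-\mu)\bigl(\langle a^2,b^2\rangle-2|ab|^2\bigr)=O(\sqrt\kappa).$$

Thus $\langle a^2,b^2\rangle\ge-C\sqrt\kappa$, and (9) follows from

$$(\lambda-\mu)^2=\langle v,a^2-b^2\rangle^2\le|a^2-b^2|^2\le2+2C\sqrt\kappa .$$

**• A bound for the map $s$.** We now show that $s$ nearly reverses geodesics. Let $\gamma$ be a geodesic with $\gamma(0)=0$ and $\gamma'(0)=v$, where $|v|=1$. Let $P(t)$ be parallel transport from $0$ to $\gamma(t)$. Then

$$\gamma'=Pv,\qquad P^TF'(\gamma)P=I,\qquad\|h\|_{\gamma(t)}=|P(t)^{-1}h|.$$

Define

$$Q=F'(\gamma)P=P^{-T},\qquad \Lambda(t)h=P^{-1}B_{\gamma(t)}(Pv,Ph).$$

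The matrix $\Lambda(t)$ is symmetric, $\|\Lambda(t)\|\le1$, and $\Lambda(0)=L_v$. Since $B$ is the Christoffel symbol of the Hessian metric, we obtain, using (8) for the last identity,

$$P'=-P\Lambda,\qquad Q'=Q\Lambda,\qquad \Lambda'h=3P^{-1}S_\gamma(Pv,Pv,Ph). \tag{10}$$

In particular $\|\Lambda'\|\le3\kappa$. By (9), for $|t|\le R$,

$$\operatorname{spec}\Lambda(t)\subset[\mu-\eta,\ \mu+\sqrt2+\eta],\qquad\eta=C\sqrt\kappa+3\kappa R. \tag{11}$$

Since $\kappa\le e^{-\sqrt2R}$, we have $\eta R=O(1)$.

For $0\le t\le R$, put

$$N(t)=P(-t)^{-1}Q(t)-I,\qquad E(t)=P(-t)^{-1}\bigl(s(\gamma(t))-\gamma(-t)\bigr).$$

Both vanish at $t=0$. From (10) and $s'=-F'$,

$$N'=N\Lambda(t)-\Lambda(-t)N+\Lambda(t)-\Lambda(-t),\qquad E'=-\Lambda(-t)E-Nv.$$

As $\tau\downarrow0$, the first equation gives

$$N(t+\tau)=(I-\tau\Lambda(-t))\,N(t)\,(I+\tau\Lambda(t))+\tau(\Lambda(t)-\Lambda(-t))+o(\tau).$$

By (11), the upper right derivative of $\|N\|$ is at most $(\sqrt2+2\eta)\|N\|+6\kappa t$. Gronwall's inequality yields

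$$\|N(t)\|\le6\kappa e^{2\eta R}\int_0^t\tau e^{\sqrt2(t-\tau)}d\tau\le C\kappa e^{\sqrt2t}\min(1,t^2).$$

Since $\|\Lambda\|\le1<\sqrt2$, it also yields

$$|E(R)|\le\int_0^Re^{R-t}\|N(t)\|\,dt\le C\varepsilon\min(1,R^3).$$

Introduce affine charts at the two ends of the geodesic, and express $s$ in them:

$$\phi_\pm(u)=\gamma(\pm R)+P(\pm R)u,\qquad g_\pm=\phi_\mp^{-1}\circ s\circ\phi_\pm .$$

By (4), $\phi_\pm(u)\in\Omega$ for $|u|<1$. We have $g_+(0)=E(R)$ and

$$g_+'(u)=-(I+N(R))\,\bigl[P(R)^TF'(\phi_+(u))P(R)\bigr].$$

For $|u|\le1/2$, the matrix in brackets is within $6|u|$ of $I$, again by (4). Reversing $\gamma$ gives the same estimates for $g_-$. Consequently, for $|u|,|u'|\le r\le1/2$,

$$\begin{gathered}|g_\pm(0)|\le C_0\varepsilon\min(1,R^3),\\ |g_\pm(u)-g_\pm(u')+u-u'|\le C_0(\varepsilon+r)|u-u'|.\end{gathered} \tag{12}$$

**• Existence and convergence.** Choose $c_1\le1$ so that $\varepsilon\le c_1$ implies

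$$r:=13C_0\varepsilon\le\tfrac12,\qquad q:=C_0(\varepsilon+r)\le\tfrac16. \tag{13}$$

Set $c=e^{-\sqrt2}c_1$.

Suppose that (a) holds. After decreasing $R$, we can choose $\gamma$ with $\gamma(-R)=y_0$. By (12) and (13), the map $u\mapsto u+g_+(u)$ is a contraction of the ball $|u|\le r$ into itself. Its fixed point satisfies $s(\phi_+(u))=y_0$. By (5), $x^*=\phi_+(u)$ is a zero of $F$, and $d_0\le R+2r\le R+1$.

In both cases a zero therefore exists and $\kappa e^{\sqrt2d_0}\le c_1$. The zero is unique by strict convexity. Now apply (12) with $R=d_0$ and $\gamma(R)=x^*$. By (5),

$$y_0=\phi_-(w_0),\quad w_0=g_+(0),\qquad x_1=\phi_+(u_1),\quad u_1=g_-(w_0).$$

We have $|w_0|\le C_0\varepsilon\min(1,d_0^3)$ and $|u_1|\le3C_0\varepsilon\min(1,d_0^3)$. Hence $y_0,x_1\in\Omega$ and $d_1\le2|u_1|$, which proves (6) for $n=0$. Since $d_1\le d_0/2$, induction completes the proof. ∎

## 3. A Variant Using Only One Matrix

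The estimates above also allow us to keep the first factorization throughout. Given a matrix $\Upsilon$, set $y_{-1}=x_0$ and

$$y_n=y_{n-1}+\Upsilon^{-1}F(x_n),\qquad x_{n+1}=y_0-\Upsilon^{-1}F(y_n),\qquad n\ge0. \tag{14}$$

For $\Upsilon=F'(x_0)$, the first iteration is that of (1). One may also use a divided difference, as in [1], provided that it satisfies (15). In this section $F$ need not be differentiable or a gradient. We write $\|\cdot\|_z^*$ for the dual of $\|\cdot\|_z$.

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $F=\nabla f+G$, where $f\in\mathcal F_m(\kappa)$ defines the metric. Suppose that, for all $z\in\Omega$ and $h\in\mathbb R^m$,*

$$\limsup_{z'\to z}\frac{\|G(z')-G(z)\|_z^*}{\|z'-z\|_z}\le\kappa,\qquad\|(\Upsilon-f''(x_0))h\|_{x_0}^*\le\kappa\|h\|_{x_0}. \tag{15}$$

*Suppose also that $\kappa e^{\sqrt2R}\le c$ and that (a) or (b) of Theorem 1 holds, with $y_0$ given by (14). Then (14) is well defined in $\Omega$ and converges to a zero $x^*$ of $F$, with*

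$$d(x_n,x^*)\le\bigl(C\kappa e^{\sqrt2R}\bigr)^n\le2^{-n},\qquad n\ge1 .$$

**Proof.** We keep the normalization and notation of Section 2, applied to $\nabla f$. Put $\tilde s(z)=y_0-\Upsilon^{-1}F(z)$ and

$$H=\tilde s-s=(\Upsilon^{-1}-I)s+\Upsilon^{-1}(G(0)-G).$$

Then $H(0)=0$. For $\kappa\le1/2$, condition (15) bounds the pointwise Lipschitz constant of $H$ at $z$, from $\|\cdot\|_z$ to $|\cdot|$, by $4\kappa\|f''(z)\|^{1/2}$. Along the geodesic, $\|f''(\gamma(t))\|^{1/2}=\|Q(t)\|$.

By (10) and (11), $\|P(-R)^{-1}\|\le Ce^{-\mu R}$ and $\|Q(t)\|\le Ce^{(\mu+\sqrt2)t}$. Since $\mu\ge-1$,

$$\|P(-R)^{-1}\|\,\|Q(t)\|\le Ce^{\sqrt2R}e^{-(\sqrt2-1)(R-t)},\qquad0\le t\le R.$$

Integration along $\gamma$ gives $|P(-R)^{-1}H(\gamma(R))|\le C\varepsilon$. The case $t=R$, together with (4), shows that $P(-R)^{-1}H\circ\phi_+$ is $C\varepsilon$-Lipschitz on $|u|\le1/2$. The same estimates hold for the reversed geodesic.

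Thus the maps $\tilde g_\pm=\phi_\mp^{-1}\circ\tilde s\circ\phi_\pm$ satisfy (12), with a larger $C_0$ and without the factor $\min(1,R^3)$. Choose $c_1$ and $c$ as in (13). The contraction argument of Section 2 gives a zero $x^*$ in case (a). In either case, replace $R$ by $d(x_0,x^*)$ and take $\gamma(R)=x^*$. This multiplies $\varepsilon$ by at most $e^{\sqrt2}$.

Write $x_n=\phi_+(u_n)$ for $n\ge1$, and $y_n=\phi_-(w_n)$ for $n\ge0$. Method (14) becomes

$$w_0=\tilde g_+(0),\qquad u_{n+1}=\tilde g_-(w_n),\qquad w_n-w_{n-1}=\tilde g_+(0)-\tilde g_+(u_n).$$

As before, $|w_0|\le C_0\varepsilon$ and $|u_1|\le3C_0\varepsilon$. Put $\Delta_n=w_n-w_{n-1}$. While the points remain in the ball of radius $r$,

$$|\Delta_n-u_n|\le q|u_n|,\qquad|u_{n+1}-u_n+\Delta_n|\le q|\Delta_n|.$$

Hence $|\Delta_n|\le2|u_n|$ and $|u_{n+1}|\le3q|u_n|\le|u_n|/2$. It follows that

$$|w_n|\le C_0\varepsilon+2\sum_{j=1}^n|u_j|\le13C_0\varepsilon=r,$$

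so the induction continues indefinitely. Since $q=O(\varepsilon)$ and $d(x_n,x^*)\le2|u_n|$, the result follows after decreasing $c$ if necessary. ∎

## 4. Sharpness of the Radius

We return to $F=\nabla f$. The function $\varphi(z)=-\sum_i\log z_i$ belongs to $\mathcal F_m(0)$, and its distance is Euclidean in the coordinates $\log z_i$. Our examples are perturbations of it.

**Lemma 3.** *Let $\psi\in\mathcal F_m(0)$ and $0\le\delta\le1/20$. Suppose that $g\in C^4(\Omega)$ satisfies*

$$|g^{(j)}(z)(h,\dots,h)|\le\delta\|h\|_z^j,\qquad j=2,3,4,$$

*in the norms of $\psi$, and that $\psi+g$ tends to $+\infty$ at the boundary. Then $f=(1+5\delta)(\psi+g)$ belongs to $\mathcal F_m(C\delta)$, and $d_\psi\le d_f\le(1+3\delta)d_\psi$.*

**Proof.** The Hessian of $f$ lies between $(1+5\delta)(1-\delta)\psi''$ and $(1+5\delta)(1+\delta)\psi''$, which gives the comparison of distances. Self-concordance follows from $(1+\delta/2)^2\le(1+5\delta)(1-\delta)^3$. Finally, by [14], the derivatives of orders two to four of $f$ and $\psi$ differ by $O(\delta)$ in multilinear norm, and those of $\psi$ are $O(1)$. Their operators $S_z$ therefore differ by $O(\delta)$. ∎

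Below, a point outside the domain is regarded as infinitely far from the solution.

**Theorem 4.** *There are absolute constants $\kappa_0,c_2$ with the following property. Let $m\ge2$, $0<\kappa\le\kappa_0$ and $5\le R\le1/\kappa$, and put $M=c_2\kappa e^{\sqrt2R}$. There exist $f_0,f_1\in\mathcal F_m(\kappa)$ that coincide near a point $x_0$, each with its minimizer within distance $R$ of $x_0$, such that:*

*(i) every point of $\mathbb R^m$ is at distance at least $\frac12\log(1+M)$ from one of the two minimizers, in the corresponding metric;*

*(ii) for $f_1$, method (1) gives $d(x_1,x^*)\ge\frac12\log(1+M)$, and $x_1$ lies outside the domain if $M\ge2$.*

**Proof.** For small $\tau>0$, let

$$\psi(z)=-\log(z_1-\tau z_2)-\sum_{i\ge2}\log z_i .$$

This is $\varphi$ after a linear change of variables. Fix a smooth function $\chi(z_1,z_2)$ equal to $1$ on $[e^{-1},e]^2$ and supported in $[e^{-2},e^2]^2$. Then

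$$g=\chi\log(1-\tau z_2/z_1)$$

satisfies the hypotheses of Lemma 3 with $\delta=C\tau$, and $\psi+g=\varphi$ near $x_0=(1,\dots,1)$.

Take $\tau$ to be a sufficiently small absolute multiple of $\kappa$, so that $\delta\le\kappa$ and Lemma 3 gives membership in $\mathcal F_m(\kappa)$. Define $t$ and $b$ by

$$\log t=\frac{R}{\sqrt2(1+3\delta)}\ge3,\qquad b=(t,1/t,1,\dots,1).$$

Since $\delta R\le1$, we have $\tau t^2\ge M$ for a suitable $c_2$. Put

$$f_0=(1+5\delta)(\varphi+b^Tz),\qquad f_1=(1+5\delta)(\psi+g+b^Tz).$$

Both belong to $\mathcal F_m(\kappa)$. From now on we omit the coordinates after the second, which equal $1$ at all the points computed.

The minimizer of $f_0$ is $(1/t,t)$. That of $f_1$ is given by

$$z_1-\tau z_2=\frac1t,\qquad z_2=\frac{t}{1+\tau t^2}.$$

Indeed, this point minimizes $\psi+b^Tz$, and it lies outside the support of $g$ because $z_1\le2/t<e^{-2}$. Here $1/t\le z_2\le t$. Logarithmic coordinates and Lemma 3 show that both minimizers are within distance $(1+3\delta)\sqrt2\log t=R$ of $x_0$.

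In both metrics, $d(z,z')\ge|\log z_2-\log z_2'|$. The second coordinates of the two minimizers have ratio $1+\tau t^2$. This proves (i).

For (ii), method (1) applied to $f_1$ gives $y_0=b$, which lies in the domain and outside the support of $g$. With $\xi=t-\tau/t$,

$$x_1=-\nabla\psi(b)=\Bigl(\frac1\xi,\ t-\frac\tau\xi\Bigr).$$

Since $t\xi\ge400$, comparison of the second coordinates gives

$$d(x_1,x^*)\ge\log(1+\tau t^2)+\log\Bigl(1-\frac{\tau}{t\xi}\Bigr)\ge\tfrac12\log(1+\tau t^2).$$

Finally, the value of $z_1-\tau z_2$ at $x_1$ is $(1+2\tau^2-\tau t^2)/\xi$. It is negative when $\tau t^2\ge2$. ∎

Any rule that uses $F$ only near $x_0$, such as a step of Halley's method, returns the same point for $f_0$ and $f_1$. For $R\ge5$ and $\kappa e^{\sqrt2R}\le c$, part (i) shows that its worst-case error is at least of order $\kappa e^{\sqrt2R}$. By (6), method (1) achieves this order with one derivative and two values of $F$.

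Let $\rho_m(\kappa)$ be the supremum of the radii $R$ such that, for every $f\in\mathcal F_m(\kappa)$ with a minimizer $x^*$, method (1) stays in $\Omega$ and converges to $x^*$ whenever $d(x_0,x^*)\le R$.

**Corollary 5.** *There are absolute constants $\kappa_1,C$ such that, for $m\ge2$ and $0<\kappa\le\kappa_1$,*

$$\Bigl|\rho_m(\kappa)-\frac1{\sqrt2}\log\frac1\kappa\Bigr|\le C .$$

*The corresponding radii of Newton's method and of (2) are at most $\log2$ for every $\kappa\ge0$.*

**Proof.** The first assertion follows from Theorem 1 and from Theorem 4(ii) with $M=2$. For the second, take $f=\sum_i(z_i-\log z_i)$ and $x_0=(2,1,\dots,1)$. Then $d(x_0,x^*)=\log2$, and the Newton point $(0,1,\dots,1)$ is a pole of $F$. ∎

## 5. Numerical Example

Consider the equation

$$X^{-1}+\sum_i\theta_i(X+K_i)^{-1}=A \tag{16}$$

for a positive definite matrix $X$. Here $A\succ0$, $K_i\succeq0$, $\theta_i\ge0$, and $\theta=\sum_i\theta_i>0$ is small.

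The function $\psi(X)=\operatorname{tr}(AX)-\log\det X$ satisfies (3) with $\kappa=0$. By congruence invariance it suffices to check this at $X=I$, where $B_I(H,H)=-H^2$ and $S_I(H,H,H)=H^3-H^3=0$.

Since $\|H\|_{X+K_i}\le\|H\|_X$, the function $g=-\sum_i\theta_i\log\det(X+K_i)$ satisfies Lemma 3 with $\delta=6\theta$. Multiplying $F$ by a constant does not change (1). By Theorem 1, the method therefore converges cubically to the solution $X^*$ of (16) whenever

$$\bigl\|\log(X_0^{-1/2}X^*X_0^{-1/2})\bigr\|_{\mathrm{Frob}}\le\frac1{\sqrt2}\log\frac1\theta-C.$$

The constant is independent of the size of the matrices and of $A$ and the $K_i$.

As an illustration, take the scalar equation

$$F(x)=a-\frac1x-\frac{10^{-3}}{x+1}=0,$$

with $a$ chosen so that $x^*=0.1$, and start at $x_0=1$. Then $F'(x^*)/F'(x_0)\approx100$, so the criterion of [1] does not apply. Newton's method and (2) leave the domain, since the Newton point is $-7.998\ldots$. Method (1) gives

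$$y_0\approx9.99816,\qquad x_1\approx0.0998344.$$

Continuing with (14), still using only $F'(1)$, gives $y_1\approx9.98157$ and $x_2\approx0.1000007$.
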